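# Sharp Residuals of Best-fit Tropical Linear Spaces to a High-dimensional Gaussian Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropical principal component analysis fits a tropical linear space to a sample in $\mathbb R^d/\mathbb R\mathbf 1$. For Gaussian noise with covariance $\sigma^2I$, Miura and Yoshida bounded the mean residual by $2\sigma\sqrt{2\log d}$. We prove matching upper and lower bounds for the constant that replaces $2$ for the best fit as $d\to\infty$.

Take $n=d^{\beta+o(1)}$ points from a mixture of $l$ such Gaussians, with $l$ and the weights fixed. Let the rank be $m=d^{\alpha+o(1)}\ge l$, where $\alpha<\gamma:=\min(\beta,1)$. For Stiefel tropical linear spaces the constant is $\sqrt{2+2\gamma}$ if $m=o(\log d)$, and $1+\sqrt{\gamma-\alpha}$ if $m/\log d\to\infty$. If $m\to\infty$, it is $1+\sqrt{\gamma-\alpha}$ for realizable spaces and $1-\sqrt\alpha$ for arbitrary tropical linear spaces.

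For a single Gaussian we also find the constant for realizable spaces of each fixed rank. For a single Gaussian, $n\ge d$ and $m\to\infty$, we show that arbitrary spaces reach their large-sample constant only when $n\ge(d/m)^{(1-o(1))m}$. Stiefel spaces reach it at $n=d$.

## 1 Introduction

Principal component analysis (PCA) summarizes a sample by the closest linear space of a given dimension. A small residual is evidence of structure only if noise alone would have left a larger one. For Euclidean PCA, the residual of pure noise is known from the singular values of Gaussian matrices.

Yoshida, Zhang and Zhang [16] introduced tropical PCA, in which the fitted object is a tropical polytope or a Stiefel tropical linear space and residuals are measured in the tropical metric. Page, Yoshida and Zhang [14] developed the polytope version for phylogenetic data. Akian, Gaubert, Qi and Saadi [1] related the fitting of tropical hyperplanes to mean payoff games.

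Miura and Yoshida [11] studied Gaussian data. They showed that a Stiefel space through the center of a Gaussian, or through both centers of a two-component mixture, has expected residual at most $2\sigma\sqrt{2\log d}$. This also bounds the expected mean residual of the best fit. However, the best fit is chosen after seeing the sample, and it can adapt to the noise. We know of no earlier determination of how much it gains.

In this paper we compute the gain to first order as $d\to\infty$. The answer depends on which tropical linear spaces are allowed, so it also measures the effect of the restriction to Stiefel spaces.

The closest earlier results concern exact representation. Develin, Santos and Sturmfels [7] compared the ranks needed to contain given points in a tropical polytope and in a realizable space. Deaett and Grace [6] study the minimum rank of zero patterns through matroids. Golovnev, Regev and Weinstein [9], and then Alon, Balla, Gishboliner, Mond and Mousset [3], found the order of the minrank of a random graph. We extend their method from entries that vanish to entries that are small in a valued field.

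Section 2 recalls the classes of spaces, and Section 3 sets up the sampling model. Sections 4, 5 and 6 treat realizable, Stiefel and arbitrary tropical linear spaces. Each begins with deterministic statements and then applies them to Gaussian samples.

### 1.1 Contribution

Consider $n=d^{\beta+o(1)}$ observations from a mixture of $l$ Gaussians with covariance $\sigma^2I$ and arbitrary centers. The number $l$ and the positive weights are fixed. Let the rank be $m=d^{\alpha+o(1)}\ge l$, with $0\le\alpha<\gamma=\min(\beta,1)$. We prove that the smallest mean residual, divided by $\sigma\sqrt{2\log d}$, has the following limits in probability.

| Fitted object | Condition | Limit | Theorem |
|---|---|---|---|
| Stiefel space or polytope | $m=o(\log d)$ | $\sqrt{2+2\gamma}$ | 14 |
| Stiefel space or polytope | $m/\log d\to\infty$ | $1+\sqrt{\gamma-\alpha}$ | 14 |
| realizable space | $l=1$, $m$ fixed, $\beta<1/m^2$ | $\sqrt{(1+1/m)(1+m\beta)}$ | 10 |
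| realizable space | $l=1$, $m$ fixed, $\beta\ge1/m^2$ | $1+\sqrt\gamma$ | 10 |
| realizable space | $m\to\infty$ | $1+\sqrt{\gamma-\alpha}$ | 10 |
| arbitrary space | $m\to\infty$ | $1-\sqrt\alpha$ | 18 |

In this regime, the constant $2$ of [11] is sharp for Stiefel spaces exactly when $\alpha=0$ and $\beta\ge1$. For a single Gaussian, Theorem 19 extends the last row to all sample sizes $n\ge d$.

## 2 Basics of Tropical Linear Spaces

We use the max-plus convention and represent points of $\mathbb R^d/\mathbb R\mathbf 1$ by vectors in $\mathbb R^d$. Inequalities between vectors are coordinatewise. We write $S+j$ and $S-j$ for adding and removing an element.

**Definition 1 (Tropical Metric).** For $x,y\in\mathbb R^d$, let $d_{\rm tr}(x,y)=\max_j(x_j-y_j)-\min_j(x_j-y_j)$.

If $L$ is nonempty, closed and invariant under $\mathbb R\mathbf 1$, then
$$d_{\rm tr}(x,L)\le s\iff x-s\mathbf 1\le y\le x\ \text{ for some }y\in L.\tag{1}$$

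**Definition 2 (Tropical Linear Space).** A *tropical Plücker vector* of rank $m$ on a finite set $E$ is a map $p:\binom Em\to\mathbb R\cup\{-\infty\}$, not identically $-\infty$, such that
$$\max_{j\in\tau\setminus S}\{p(S+j)+p(\tau-j)\}$$
is attained at least twice whenever $|S|=m-1$ and $|\tau|=m+1$. Its *bases* are the sets on which it is finite. Its *tropical linear space* $L_p$ consists of the $y\in\mathbb R^E$ for which $\max_{j\in\tau}\{p(\tau-j)+y_j\}$ is attained at least twice for every $(m+1)$-set $\tau$.

We consider only nonempty spaces. Rank $m$ means dimension $m-1$ modulo $\mathbb R\mathbf 1$.

**Definition 3 (Stiefel Space and Tropical Polytope).** Let $A$ be an $m\times d$ matrix over $\mathbb R\cup\{-\infty\}$ with at least one finite maximal tropical minor. Its maximal tropical minors form a tropical Plücker vector, whose space is the *Stiefel space* $L(A)$. Put $(\lambda\odot A)_j=\max_r(\lambda_r+A_{rj})$. For real $A$, the set $\{\lambda\odot A:\lambda\in\mathbb R^m\}$ is a *tropical polytope with $m$ generators*.

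**Definition 4 (Realizable Space).** Fix an algebraically closed field $K$ with a non-Archimedean absolute value that takes all positive real values. For an $m$-dimensional subspace $V\subseteq K^d$, put
$$\operatorname{trop}V=\{(\log|v_1|,\dots,\log|v_d|):v\in V\cap(K^*)^d\}.$$
When nonempty, this is a tropical linear space of rank $m$ [10, Chapter 4]. We call it *realizable*.

The polytope generated by $A$ lies in $L(A)$, and $L(A)$ is realized by a generic lift of $A$ [8].

**Example 1.** The *Bergman fan* of a loopless matroid is the space $L_p$ with $p=0$ on the bases and $p=-\infty$ elsewhere. It contains every vector all of whose sublevel sets are flats [4]. For the uniform matroid it is the Stiefel space $L(0)$ of the zero matrix. This consists of the vectors with at most $m-1$ entries below their maximum.

For $W\subseteq E$, let $\operatorname{Top}_L(W)$ be the set of $j\in W$ for which some $y\in L$ has $y_j>y_k$ for all $k\in W-j$. The following facts are standard.

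**Lemma 1.**

(a) If tropical Plücker vectors $p_1,p_2$ of ranks $r_1,r_2$ have a pair of disjoint bases, then $L_{p_1}\cup L_{p_2}$ lies in a tropical linear space of rank $r_1+r_2$. In particular, a space of rank $r\le m\le|E|$ lies in one of rank $m$.

(b) A coordinate projection of a space of rank $m$ lies in a space of rank at most $m$.

(c) If $L$ has rank $m$, then $|\operatorname{Top}_L(W)|\le m$ for every $W$.

*Proof.* (a) The stable union $p(B)=\max_{B=B_1\sqcup B_2}\{p_1(B_1)+p_2(B_2)\}$ is a tropical Plücker vector ([12, Theorem 5.2.20], [8, Section 3.1]). Let $y\in L_{p_1}$. Suppose that $\max_j\{p(\tau-j)+y_j\}$ is finite and is attained at $j$, with optimal splitting $\tau-j=B_1\sqcup B_2$. The condition for $B_1+j$ gives $k\in B_1$ with
$$p_1(B_1+j-k)+y_k\ge p_1(B_1)+y_j.$$
So the maximum is also attained at $k$, and $y\in L_p$. The case of $L_{p_2}$ is symmetric. For the last assertion, repeatedly take $p_2\equiv0$ of rank one.

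(b) Remove one coordinate $e$ at a time. If some basis avoids $e$, restrict $p$ to the subsets of $E-e$. Otherwise use $B\mapsto p(B+e)$, of rank one less. In both cases the defining conditions are inherited.

(c) Suppose $\tau\subseteq\operatorname{Top}_L(W)$ has $m+1$ elements. By (a) and (b), the projection of $L$ to $\mathbb R^\tau$ lies in some $L_{p'}$ of rank $m$. Choose $j$ maximizing $p'(\tau-j)$, and choose $y\in L$ with its strict maximum on $\tau$ at $j$. Then $\max_k\{p'(\tau-k)+y_k\}$ is attained only once, a contradiction. ∎

## 3 Best-fit Tropical Linear Spaces

**Definition 5 (Best-fit Residual).** For $X_1,\dots,X_n\in\mathbb R^d$ and $m<d$, consider
$$\inf_L\frac1n\sum_{i=1}^nd_{\rm tr}(X_i,L).$$
We write $\mathcal E_{\rm all}$, $\mathcal E_{\rm real}$ or $\mathcal E_{\rm St}$ when $L$ ranges over all, realizable or Stiefel spaces of rank $m$. We write $\mathcal E_{\rm poly}$ when it ranges over tropical polytopes with $m$ generators. Thus
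$$\mathcal E_{\rm all}\le\mathcal E_{\rm real}\le\mathcal E_{\rm St}\le\mathcal E_{\rm poly}.\tag{2}$$

**Definition 6 (Sampling Model).** Let $X_i=\mu_{k(i)}+\sigma Z_i$, where the $Z_i$ are the rows of an $n\times d$ matrix $Z$ of independent standard Gaussians. The labels $k(i)\in[l]$ are i.i.d. with fixed positive probabilities and are independent of $Z$. The number $l$ is fixed. The deterministic centers $\mu_k$, the scale $\sigma>0$, and the integers $n$ and $m\ge l$ may depend on $d$. The *polynomial regime* is
$$m=d^{\alpha+o(1)},\qquad n=d^{\beta+o(1)},\qquad0\le\alpha<\gamma:=\min(\beta,1).\tag{P}$$

All limits are taken as $d\to\infty$. We abbreviate "with probability tending to one" by w.h.p., and we put
$$b=\sqrt{2\log d},\qquad M_i=\max_jZ_{ij},\qquad j_i=\operatorname{argmax}_jZ_{ij}.$$

**Remark 1.** In all proofs we take $\sigma=1$. Rescaling preserves each class, except that it raises the absolute value of $K$ to a power, and our estimates do not depend on the valued field.

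The classes are also invariant under translation. The best-fit residual of a mixture is at least the weighted average of those of its components, and each component has $\Theta(n)$ observations w.h.p. So under (P) it suffices to prove lower bounds for $X=Z$.

Let $\Phi$ be the standard normal distribution function. For fixed $c>0$,
$$\Phi(-cb)\le d^{-c^2},\qquad\Phi(-cb)=d^{-c^2+o(1)}.\tag{3}$$
A standard Gaussian $G$ satisfies $\mathbb E(G-t)_+\le e^{-t^2/2}$ for $t\ge0$. Hence centered Gaussians $G_1,\dots,G_N$ of variance at most $v$, with any dependence, satisfy
$$\mathbb E\Big(\max_rG_r-\sqrt{2v\log N}\Big)_+\le\sqrt v.\tag{4}$$
Our upper bounds use (4) as follows. Suppose each residual is at most $(\kappa+o(1))b$ plus a nonnegative term of bounded mean. Then the average residual is at most $(\kappa+o_P(1))b$, by Markov's inequality.

We say that $L$ *captures row $i$ at level $u$* if $d_{\rm tr}(Z_i,L)\le M_i-u$. By (1), there is then a point
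$$y^i\in L\quad\text{with}\quad y^i\le Z_i,\qquad y^i_{j_i}\ge u.\tag{5}$$

**Lemma 2.** Let $X=Z$ and fix $c\in\mathbb R$. Suppose the largest number of rows captured at level $cb$ by a member of a class is $o_P(n)$. Then the best-fit residual of that class is at least $(1-c-o_P(1))b$.

*Proof.* For each $\varepsilon>0$, (3) shows that all but $o_P(n)$ rows have $M_i\ge(1-\varepsilon)b$. Such a row, if not captured, has residual greater than $(1-c-\varepsilon)b$. ∎

## 4 Mixture of Gaussians fitted by realizable tropical linear spaces

### 4.1 Deterministic setting: exact fits and patterns of absolute values

**Lemma 3.** Let $Y$ be a real $n\times d$ matrix and let $m<\min(n,d)$. Suppose that every column has at most $m-1$ entries below its maximum, or that every row does. Then the rows of $Y$ lie in a realizable space of rank $m$.

*Proof.* In the row case, use $L(0)$. In the column case, the columns lie in $L(0)\subseteq\mathbb R^n$, which equals $\operatorname{trop}V_0$ for some $m$-dimensional $V_0$. Lift each column to $V_0$. The resulting matrix has rank at most $m$, so its rows lie in an $m$-dimensional subspace of $K^d$. ∎

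The next lemma adapts the zero-pattern argument of Rónyai, Babai and Ganapathy [15].

**Lemma 4.** Let $f_1,g_1,\dots,f_N,g_N\in K[\xi_1,\dots,\xi_v]$ have degree at most $\delta$. As $\xi$ ranges over the points where no $g_t$ vanishes, the set $\{t:|f_t(\xi)|\ge|g_t(\xi)|\}$ takes at most $(N\delta+1)^v$ values.

*Proof.* For each value $S$, choose a point $\xi_S$ giving it, and put $h_S=\prod_{t\in S}f_t\prod_{t\notin S}g_t$. Then $h_T(\xi_T)\ne0$ and $|h_S(\xi_T)|\le|h_T(\xi_T)|$, with strict inequality unless $S\subseteq T$.

Only the identity permutation sends every $S$ to a superset. So the diagonal term of $\det(h_S(\xi_T))$ has strictly larger absolute value than every other term, and the determinant is nonzero. The $h_S$ are therefore linearly independent polynomials of degree at most $N\delta$. ∎

Call an element of $K$ *big* if its absolute value is at least $1$, and *small* otherwise. In a square matrix, the *degree* of an index $i$ is the number of big entries lying in row $i$ or column $i$.

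**Lemma 5.** Let $k\ge\max(m,2)$ and $\Delta\ge1$ be integers. Among $k\times k$ matrices over $K$ of rank at most $m$ with all degrees at most $\Delta$, the set of positions of the big entries takes at most $k^{18m\Delta}$ values.

*Proof.* Let $B$ be such a matrix. Write $\|\cdot\|$ for the largest absolute value of an entry. Choose a square submatrix $P=B[I,J]$ maximizing $|\det P|$ over all sizes, where the empty determinant is $1$. Among the maximizers, choose one of largest size. This size is at most $m$. If it is zero, all entries are small, and the matrix products below are read as zero.

Put $U=B[\cdot,J]$, $W=B[I,\cdot]$, $U_0=UP^{-1}$ and $W_0=P^{-1}W$. Up to sign, each nonzero entry of $P^{-1}$, $U_0$, $W_0$ and $B-U_0PW_0$ is a minor of $B$ divided by $\det P$. For the last matrix, that minor has larger size than $P$. Hence
$$\|P^{-1}\|,\ \|U_0\|,\ \|W_0\|\le1,\qquad\|B-U_0PW_0\|<1.$$

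Obtain $P',U',W'$ from $P,U,W$ by replacing the small entries with zero. Since $\|P^{-1}(P'-P)\|<1$, the matrix $P'$ is invertible and $\|P'^{-1}\|\le1$. We can write $U'=U_0P'+E_1$ and $W'=P'W_0+E_2$ with $\|E_1\|,\|E_2\|<1$. Then
$$U'P'^{-1}W'=U_0P'W_0+U_0E_2+E_1W_0+E_1P'^{-1}E_2.$$
This differs from $B$ by a matrix of norm less than $1$. So it has its big entries in the same positions as $B$.

There are at most $(k+1)^{2m}$ choices of $I$ and $J$. These rows and columns contain at most $2m\Delta$ big entries, whose positions can be chosen in at most $(k^2+1)^{2m\Delta}$ ways. Regard their values as variables. The pattern of $B$ is determined by comparing the $k^2$ entries of $U'\operatorname{adj}(P')W'$ with $\det P'$. These polynomials have degree at most $m+1$, so Lemma 4 allows at most $(k^2(m+1)+1)^{2m\Delta}$ outcomes. The product of the three counts is at most $k^{4m+6m\Delta+8m\Delta}$. ∎

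### 4.2 Probabilistic setting: residual of the best fit

**Lemma 6.** Assume (P). Let $k=d^{\alpha+o(1)}$ be integers tending to infinity, and fix $c>\sqrt{\gamma-\alpha}$. Put $Y_{ij}=\min(Z_{ij},-cb)$. W.h.p. every column of $Y$ (if $\beta\le1$), or every row (if $\beta>1$), has at most $k-1$ entries below its maximum. Moreover,
$$\frac1n\sum_id_{\rm tr}(Z_i,Y_i)\le(1+c+o_P(1))b.$$

*Proof.* The columns or rows in question have length $N=d^{\gamma+o(1)}$. A given one has at least $k$ entries below $-cb$ with probability at most $(eN\Phi(-cb)/k)^k\le d^{-\delta k}$, for some fixed $\delta>0$. There are polynomially many of them and $k\to\infty$, so a union bound applies. Finally, $d_{\rm tr}(Z_i,Y_i)\le(M_i+cb)_+$, and we apply (4). ∎

The next lemma is a valued analogue of the minrank bound of [9, 3]. We follow their scheme of combining a count of sparse patterns with Turán's theorem. Their theorem does not apply directly, because our constrained entries need not vanish and the other entries may be much larger than the diagonal.

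**Lemma 7.** Mark the off-diagonal positions of an $N\times N$ array independently, each with probability at least $q>0$. The following holds with probability $1-o(1)$ as $N\to\infty$, uniformly in $q$, $m$ and $K$. If $I\subseteq[N]$ and some $I\times I$ matrix over $K$ of rank at most $m$ has big diagonal entries and small marked entries, then
$$|I|\le900\,m\log^2N/q.$$

*Proof.* Suppose $I$ is larger and $B$ is such a matrix. Let $s(J)$ be the number of big entries of $B[J,J]$. Start from $J=I$, and delete an index as long as one has degree greater than $6s(J)\log N/|J|$ in $B[J,J]$.

Each deletion multiplies $s(J)$ by at most $\exp(-6\log N/|I|)$. After $\lceil|I|/2\rceil$ deletions we would have $s(J)\le N^2N^{-3}<1$, although the remaining diagonal is big. So the process stops at a set $J$ of size
$$k\ge|I|/2\ge450\,m\log^2N/q.$$

A principal submatrix with no big off-diagonal entry is nonsingular, so it has size at most $m$. By Turán's theorem, the number $s'$ of big off-diagonal entries of $B[J,J]$ satisfies
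$$s'\ge\frac k2\Big(\frac km-1\Big)\ge\frac{k^2}{4m}\ge k.$$
Hence $s(J)\le2s'$, and all degrees are at most $12s'\log N/k$.

Fix $J$ and $s'$. By Lemma 5, the number of possible patterns is at most $\exp(216ms'\log^2N/k)\le e^{qs'/2}$. Each avoids the marks with probability at most $e^{-qs'}$. Also $qs'/2\ge qk^2/(8m)\ge50k\log^2N$. Summing over $J$ and $s'$ bounds the failure probability by
$$\sum_{k\ge1}N^{k+2}e^{-50k\log^2N}=o(1).\qquad∎$$

**Lemma 8.** Under (P), $\mathcal E_{\rm real}\ge(1+\sqrt{\gamma-\alpha}-o_P(1))\sigma b$.

*Proof.* Take $X=Z$. Fix $c>0$ and $\gamma'$ with $\alpha+c^2<\gamma'<\gamma$. Put $u=-cb$ and $N=\lfloor d^{\gamma'}\rfloor$. Divide the rows into blocks of size $N$, leaving $o(n)$ rows over.

In one block, condition on all the pairs $(j_i,M_i)$. Discard the rows whose $j_i$ is shared by another row of the block. Their expected number is at most $N^2/d=o(N)$.

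For remaining rows $i\ne k$, mark $(i,k)$ if $Z_{ij_k}<u$. Given the conditioning, the nonmaximal entries of row $i$ are independent Gaussians conditioned to be below $M_i$. So the marks are independent and have probability at least $q=\Phi(u)$. Also mark all off-diagonal positions involving a discarded row.

Suppose $\operatorname{trop}V$ captures a set $I$ of remaining rows at level $u$. Lift the points in (5) to vectors $v^i\in V$, and choose $a\in K$ with $|a|=e^u$. The matrix $(v^i_{j_k}/a)_{i,k\in I}$ has rank at most $m$, big diagonal entries and small marked entries. By Lemma 7, w.h.p. and simultaneously for all $V$,
$$|I|\le d^{\alpha+c^2+o(1)}=o(N).$$

Thus the largest number of captured rows in a block has expectation $o(N)$. Sum over the blocks, apply Lemma 2, and let $c\uparrow\sqrt{\gamma-\alpha}$. ∎

For fixed rank and small samples there is a stronger obstruction.

**Lemma 9.** Assume (P), with $m$ fixed and $\beta<1/m^2$. Then
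$$\mathcal E_{\rm real}\ge\big(\sqrt{(1+1/m)(1+m\beta)}-o_P(1)\big)\sigma b.$$

*Proof.* Take $X=Z$ and fix $\varepsilon\in(0,1)$. Since $\beta<1/m^2$, we can fix $c>0$ with
$$\beta<c^2<\frac{1+m\beta}{m(m+1)}.$$
Suppose a set $I$ of $\lceil\varepsilon n\rceil$ rows lies within distance $(m+1)cb$ of $\operatorname{trop}V$. Lift the points given by (1) to vectors $v^i\in V$. Small perturbations in $V$ do not change the absolute values of their coordinates. So we may assume that, in a basis of $V$, the determinant $[T]$ of the vectors indexed by any $m$-set $T\subseteq I$ is nonzero.

For an $(m+1)$-set $\tau\subseteq I$, let $\rho(\tau)$ be the least $k\in\tau$ maximizing $|[\tau-k]|$. The relation $\sum_{k\in\tau}\pm[\tau-k]v^k=0$ and the ultrametric inequality give, for every column $j$,
$$Z_{\rho(\tau)j}-(m+1)cb\le\max_{k\in\tau-\rho(\tau)}Z_{kj}.\tag{6}$$
Apply Lemma 4 to all pairs of determinants, which are polynomials in at most $mn$ variables. It shows that $(I,\rho)$ belongs to a deterministic family of at most $2^n(mn^{2m}+1)^{mn}=e^{O(n\log n)}$ pairs.

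Fix such a pair and a column $j$. For each $\tau$, consider the event that

- $Z_{\rho(\tau)j}>mcb$,
- $Z_{kj}<-cb$ for $k\in\tau-\rho(\tau)$, and
- $|Z_{kj}|\le cb$ for $k\in I\setminus\tau$.

These events are disjoint, and each violates (6). Since $c^2>\beta$, the third condition has probability $1-o(1)$. Their union therefore has probability $d^{(m+1)\beta-m(m+1)c^2+o(1)}$.

The columns are independent. So (6) holds in every column with probability at most $\exp(-nd^{\delta+o(1)})$, where $\delta=1+m\beta-m(m+1)c^2>0$. By a union bound, w.h.p. no such $I$ exists. Let $\varepsilon\downarrow0$ and let $c$ increase to its upper limit. ∎

**Theorem 10.** Assume (P). The following limits hold in probability.

(a) If $m\to\infty$, then $\mathcal E_{\rm real}/(\sigma b)\to1+\sqrt{\gamma-\alpha}$.

(b) If $l=1$ and $m$ is fixed, then
$$\frac{\mathcal E_{\rm real}}{\sigma b}\to\begin{cases}\sqrt{(1+1/m)(1+m\beta)}&\text{if }\beta<1/m^2,\\1+\sqrt\gamma&\text{if }\beta\ge1/m^2.\end{cases}$$

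*Proof.* The lower bounds are Lemmas 8 and 9.

For the upper bound in (a), apply Lemmas 6 and 3 to each component with rank $k=\lfloor m/l\rfloor$. Translate each fitted space by its center. The sum of the $l$ realizing subspaces lies in a subspace of dimension $m$, whose tropicalization contains all the fitted points.

For (b) with $\beta>1$, any space through the center gives the constant $2$, by (4). So let $\beta\le1$. Let $t_j$ be the $m$-th smallest entry of column $j$, and put $Y_{ij}=\min(Z_{ij},t_j)$. Lemma 3 applies to $Y$. Write $\bar Z_{Tj}$ for the mean of column $j$ over an $m$-set $T$ of rows. If $Z_{ij}>t_j$, then the $m$ smallest entries of the column avoid row $i$ and have mean at most $t_j$. Hence
$$d_{\rm tr}(Z_i,Y_i)\le\max_{j,\ T\not\ni i}(Z_{ij}-\bar Z_{Tj})_+.$$
This involves at most $dn^m$ Gaussians of variance $1+1/m$. So (4) settles the case $\beta<1/m^2$.

If $\beta\ge1/m^2$, put $\theta=m\sqrt\beta\ge1$. Distinguishing whether $\bar Z_{Tj}\ge-\sqrt\beta\,b$ gives
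$$Z_{ij}-\bar Z_{Tj}\le\max\big\{Z_{ij}+\sqrt\beta\,b,\ \ Z_{ij}-\theta\bar Z_{Tj}-(\theta-1)\sqrt\beta\,b\big\}.$$
By (4), the first term gives the constant $1+\sqrt\beta$. The variance of $Z_{ij}-\theta\bar Z_{Tj}$ is $1+m\beta$, so the second gives $(1+m\beta)-(\theta-1)\sqrt\beta=1+\sqrt\beta$ as well. ∎

## 5 Mixture of Gaussians fitted by Stiefel tropical linear spaces

### 5.1 Deterministic setting: exact fits and clustering

The first lemma uses Alon's random covering argument for complements of sparse graphs [2].

**Lemma 11.** Suppose every column of a real $n\times d$ matrix $Y$ has at most $k-1$ entries below its maximum, or that every row does. If $m>ek\log(nd)$, then the rows of $Y$ lie in a tropical polytope with $m$ generators.

*Proof.* We need a factorization $Y_{ij}=\max_{r\le m}(\lambda_{ir}+A_{rj})$. Such a factorization can be transposed, so it suffices to treat the column case.

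Form sets $G_1,\dots,G_m\subseteq[n]$ by including each row in each set independently with probability $1/k$. For given $(i,j)$, the set $G_r$ contains $i$ and no other row that is below the maximum of column $j$ with probability at least $k^{-1}(1-1/k)^{k-1}\ge1/(ek)$. Since $nd\,e^{-m/(ek)}<1$, some choice provides such an $r$ for every $(i,j)$.

Put $A_{rj}=\min_{i\in G_r}Y_{ij}$, or $0$ if $G_r$ is empty. Take $\lambda_{ir}=0$ for $i\in G_r$, and take $\lambda_{ir}$ sufficiently negative otherwise. ∎

The next fact is a weak form of the parametrization of Fink and Rincón [8, Theorem 6.3]. We give a direct proof.

**Lemma 12.** For every $y\in L(A)$ there are $\lambda\in\mathbb R^m$ and an $m$-set $B(y)$ such that $y\le\lambda\odot A$, with equality outside $B(y)$.

*Proof.* Subtracting $y_j$ from column $j$, we may assume $y=0$. Consider maximum-weight matchings of all $m$ rows into the columns, with weights $A_{rj}$. Let $B$ be the column set of one of them. For $j\notin B$, the defining condition of $L(A)$ for $\tau=B+j$ shows that some optimal matching uses $j$.

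Linear programming duality gives $\lambda\in\mathbb R^m$ and $\nu\ge0$ with $\lambda_r+A_{rj}\le\nu_j$. By complementary slackness, equality holds on the edges of every optimal matching, and $\nu_j=0$ outside $B$. Every column is used by some optimal matching, so $\lambda\odot A=\nu$. ∎

**Lemma 13.** Let $H,h>0$. There are a set $D$ of at most $m^2$ columns and a partition of $L(A)\cap[-H,H]^d$ into at most $(1+2H/h)^m$ classes such that, for $y,y'$ in the same class,
$$y_j\le y'_j+h\qquad\text{for all }j\notin D\cup B(y').$$

*Proof.* Let $D$ consist of the positions of the $m$ largest entries of each row of $A$, with ties broken arbitrarily. Let $a_r$ be the next largest entry of row $r$. Rows with $a_r=-\infty$ play no role outside $D$, and we ignore them.

Take $y\in L(A)\cap[-H,H]^d$ and $\lambda$ as in Lemma 12. One of the $m+1$ largest entries of row $r$ lies outside $B(y)$, so $\lambda_r+a_r\le H$. Put $\ell_r=\max(\lambda_r+a_r,-H)\in[-H,H]$. For $j\notin D$ we have $A_{rj}\le a_r$ and $(\lambda\odot A)_j\ge y_j\ge-H$. Therefore
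$$(\lambda\odot A)_j=\max_r(\ell_r+A_{rj}-a_r).$$

Classify $y$ by the cell containing $\ell$ in a grid of mesh $h$. For $y,y'$ in one class and $j\notin D\cup B(y')$,
$$y_j\le(\lambda\odot A)_j\le(\lambda'\odot A)_j+h=y'_j+h.\qquad∎$$

### 5.2 Probabilistic setting: residual of the best fit

**Theorem 14.** Assume (P). Both $\mathcal E_{\rm St}/(\sigma b)$ and $\mathcal E_{\rm poly}/(\sigma b)$ converge in probability to

(a) $\sqrt{2+2\gamma}$, if $m=o(\log d)$;

(b) $1+\sqrt{\gamma-\alpha}$, if $m/\log d\to\infty$.

*Proof.* By (2), we need lower bounds for Stiefel spaces and upper bounds for polytopes.

(b) The lower bound is Lemma 8. For the upper bound, put $k=\lfloor m/(3l\log(nd))\rfloor$. Then $k\to\infty$ and $k=d^{\alpha+o(1)}$. Lemmas 6 and 11 fit each component with $\lfloor m/l\rfloor$ generators. Take all these generators together.

(a) For the upper bound, use one generator for each component. If $\beta>1$, use its center, which gives the constant $2$. If $\beta\le1$, use the coordinatewise minimum of its observations. The residual of row $i$ is then at most $\max_{k,j}(Z_{ij}-Z_{kj})$. Now (4), with $v=2$ and $N=nd$, gives the constant $\sqrt{2+2\beta}$.

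For the lower bound, take $X=Z$. Fix $0<\gamma'<\gamma$ and $c>0$ with $\gamma'<c^2<(1+\gamma')/2$. Put $N=\lfloor d^{\gamma'}\rfloor$. Say that a column *splits* a set $I$ of $N$ rows if, within $I$, it has an entry above $cb$ and an entry below $-cb$.

Since $c^2>\gamma'$, a column splits a fixed $I$ with probability $d^{2\gamma'-2c^2+o(1)}$. The number of splitting columns is thus binomial with mean $Nd^{\delta+o(1)}$, where $\delta=1+\gamma'-2c^2>0$. Chernoff's inequality and a union bound over at most $n^N$ sets show that w.h.p. every $I$ is split by more than $m^2+mN$ columns. Also, w.h.p. all $|Z_{ij}|\le Cb$, for a constant $C$.

Assume both events. Fix $\varepsilon\in(0,c)$ and any $A$. For each row within distance $(2c-\varepsilon)b$ of $L(A)$, choose $y^i\in L(A)$ by (1). Apply Lemma 13 with $H=(C+2)b$ and $h=\varepsilon b$. There are $e^{O(m)}=d^{o(1)}$ classes.

Suppose one class contains $y^i$ for all $i$ in a set $I$ of $N$ rows. Some column $j$ outside $D\cup\bigcup_{i\in I}B(y^i)$ splits $I$. So there are $i,k\in I$ with
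$$y^i_j>cb-(2c-\varepsilon)b=-cb+h,\qquad y^k_j<-cb.$$
This contradicts Lemma 13.

Hence, for every $A$, at most $Nd^{o(1)}=o(n)$ rows lie within $(2c-\varepsilon)b$ of $L(A)$. Let $\varepsilon\downarrow0$, then $c^2\uparrow(1+\gamma')/2$, and then $\gamma'\uparrow\gamma$. ∎

**Remark 2.** The upper bound in (a) and the lower bound in (b) hold throughout (P). Together with (b), they show that $\mathcal E_{\rm St}/(\sigma b)\to2$ if and only if $\alpha=0$ and $\beta\ge1$.

**Example 2.** For one Gaussian, the limit in (a) is the same as for $m=1$. So, to first order, a Stiefel space of rank $o(\log d)$ fits no better than a single Fermat–Weber point. For $n\approx d^{1/4}$, a point and a Stiefel line both give the constant $\sqrt{5/2}\approx1.58$. A realizable line gives $3/2$.

## 6 Mixture of Gaussians fitted by arbitrary tropical linear spaces

### 6.1 Deterministic setting: a matroid with prescribed flats

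The following construction is modeled on paving matroids, which arise from sets with small pairwise intersections [13, Section 2.1]. Balcan and Harvey [5] used a different construction, for sets with small overlaps, to prove lower bounds in learning theory. Our sets may each contain most of the ground set.

**Lemma 15.** Let $a,t,R$ be positive integers with $R\ge2a+t$. Let $\mathcal F$ be a finite list of subsets of $E$ such that each $t$-set lies in at most $a$ members of the list. Then there is a loopless matroid on $E$, of rank at most $R$, in which every member of $\mathcal F$ is a flat. Every $R$-set disjoint from $\bigcup\mathcal F$ is a basis.

*Proof.* Let $g(S)$ count the members of $\mathcal F$ containing $S$, and put $h(S)=|S|+g(S)$. For each $F$, the indicator of $S\subseteq F$ is supermodular in $S$. So $h$ is supermodular.

Call $S$ *heavy* if $|S|\ge t$ and $h(S)>R$. A heavy set has at least $R+1-a>t$ elements. We claim that the minimal heavy sets are the circuits of a matroid.

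Let $C_1\ne C_2$ be minimal heavy sets, put $U=C_1\cup C_2$, and let $e\in C_1\cap C_2$. It suffices to show that $U-e$ is heavy. It has at least $t$ elements, and there are two cases.

- If $|C_1\cap C_2|\ge t$, minimality gives $h(C_1\cap C_2)\le R$. Supermodularity gives $h(U)\ge R+2$, so $h(U-e)\ge h(U)-1>R$.
- If $|C_1\cap C_2|<t$, then $|U-e|\ge2(R+1-a)-t>R$.

This proves the claim. There are no loops, and the rank is at most $R$ because every $(R+1)$-set is heavy. An $R$-set disjoint from $\bigcup\mathcal F$ has no heavy subset, so it is a basis.

Finally, suppose a circuit $C$ has exactly one element $e$ outside some $F\in\mathcal F$. Then $g(C-e)\ge g(C)+1$, so $C-e$ is heavy. This contradicts minimality. Hence $F$ is a flat. ∎

### 6.2 Probabilistic setting: samples of polynomial size

The next two lemmas do not assume that $n$ is polynomial in $d$.

**Lemma 16.** For each $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$ with the following property. Fix $c\le1$, let $R=\lfloor m/l\rfloor\to\infty$, and suppose that for large $d$
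$$\log\frac1{\Phi(cb)}\ge\frac{\log n}{(1-\varepsilon)R}+\frac{C_\varepsilon\log d}R.\tag{7}$$
Then $\mathcal E_{\rm all}\le(1-c+\varepsilon+o_P(1))\sigma b$.

*Proof.* Put $Q=\lceil2/\varepsilon\rceil$, $C_\varepsilon=12Q/\varepsilon$, $t=\lceil(1-\varepsilon)R\rceil$ and $a_0=\lfloor\varepsilon R/(3Q)\rfloor$. For large $d$ we have $2Qa_0+t\le R$, and (7) gives
$$\log\frac1{\Phi(cb)}\ge\frac{\log n}t+\frac{2\log d}{a_0}.$$
So $Z$ has an $a_0\times t$ submatrix with all entries below $cb$ with probability at most $n^{a_0}d^t\Phi(cb)^{a_0t}\le d^{-t}$. Assume it has none.

Let $E=[d]\sqcup D$, where $D$ has $lR$ elements, and put
$$F_{ir}=\{j\in[d]:Z_{ij}<(c-r\varepsilon)b\},\qquad i\in[n],\ 0\le r<Q.$$
Each $t$-set lies in at most $Qa_0$ of these sets. Lemma 15 gives a matroid in which they are all flats and every $R$-subset of $D$ is a basis. By Example 1, its Bergman fan contains the vectors with coordinates
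$$Y_{ij}=b\big(c-\varepsilon\,\#\{r:j\in F_{ir}\}\big),\qquad j\in E.$$

Translate this fan by each of the $l$ vectors $(\mu_k,0)$. The translates have pairwise disjoint bases in $D$. By Lemma 1(a), applied successively, they lie in one space of rank $lR$. Project to $\mathbb R^d$ and use Lemma 1(b) and (a). We obtain a space of rank $m$ containing every $\mu_{k(i)}+Y_i$, where $Y_i$ is now restricted to $[d]$.

We have $Z_{ij}-Y_{ij}\le\max(\varepsilon b,M_i-cb)$. Also $Z_{ij}\ge Y_{ij}$ unless $Y_{ij}=(c-Q\varepsilon)b\le-b$. Therefore
$$d_{\rm tr}(Z_i,Y_i)\le(1-c+\varepsilon)b+(M_i-b)_++(-b-\min_jZ_{ij})_+.$$
Now apply (4). ∎

**Lemma 17.** Let $X=Z$ and $m=d^{\alpha+o(1)}$. If $n\ge d^{\alpha+\delta}$ for some fixed $\delta>0$, then $\mathcal E_{\rm all}\ge(1-\sqrt\alpha-o_P(1))b$.

*Proof.* Fix $\varepsilon\in(0,\delta)$. Put $u=\sqrt{\alpha+2\varepsilon}\,b$ and $w=\lceil md^\varepsilon\rceil=o(n)$. Divide all but $o(n)$ rows into blocks of size $w$. Call row $i$ *clean* if $Z_{ij_k}<u$ for every other row $k$ of its block. Since $j_k$ is independent of $Z_i$, a row fails to be clean with probability at most $w\Phi(-u)=o(1)$.

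Fix any $L$ of rank $m$. In one block, consider the clean rows that $L$ captures at level $u$. Their columns $j_i$ are distinct, because $Z_{ij_i}\ge u$. By (5), the set $W$ of these columns equals $\operatorname{Top}_L(W)$. By Lemma 1(c), there are at most $m=o(w)$ such rows. Apply Lemma 2 and let $\varepsilon\downarrow0$. ∎

**Theorem 18.** Under (P), if $m\to\infty$, then $\mathcal E_{\rm all}/(\sigma b)\to1-\sqrt\alpha$ in probability.

*Proof.* The lower bound follows from Lemma 17 and Remark 1. For the upper bound, the right side of (7) is $O(\log d/m)$.

If $\alpha>0$, take $\varepsilon<\alpha$ and $c=\sqrt{\alpha-\varepsilon}$. The left side of (7) is then at least $\Phi(-cb)=d^{-\alpha+\varepsilon+o(1)}$. If $\alpha=0$, take $c=-\varepsilon$. The left side is then at least $\varepsilon^2\log d$. In both cases (7) holds. Apply Lemma 16 and let $\varepsilon\downarrow0$. ∎

**Example 3.** For $m\approx d^{1/4}$ and $n\approx d^{1/2}$, the constant is $3/2$ for Stiefel and realizable spaces, and $1/2$ for arbitrary spaces. In particular, w.h.p. every nearly optimal tropical linear space is non-realizable over $K$.

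### 6.3 Probabilistic setting: large samples from one Gaussian

**Theorem 19.** Let $l=1$ and $n\ge d$. Let $m=d^{\alpha+o(1)}\to\infty$ with $\alpha<1$, and put $x=(\log n)/m$. The following limits hold in probability.

(a) If $x=o(\log d)$ and $x=d^{-\eta+o(1)}$, so that $0\le\eta\le\alpha$, then $\mathcal E_{\rm all}/(\sigma b)\to1-\sqrt\eta$.

(b) If $x/\log d\to\zeta\in(0,\infty]$, then $\mathcal E_{\rm all}/(\sigma b)\to1+\sqrt{\min(\zeta,1-\alpha)}$.

*Proof.* Take $X=Z$.

*Upper bounds.* In (a), the right side of (7) is $O(x)$. The choices in the proof of Theorem 18 therefore work with $\eta$ in place of $\alpha$. In (b) with $\zeta<1-\alpha$, take $c=-\sqrt{\zeta+3\varepsilon}$. Then (7) holds by (3), since $\zeta/(1-\varepsilon)\le\zeta+2\varepsilon$.

If $\zeta\ge1-\alpha$, use $L(0)$. Let $t_i$ be the $m$-th smallest entry of $Z_i$. Truncating $Z_i$ at $t_i$ shows that $d_{\rm tr}(Z_i,L(0))\le M_i-t_i$. With $z=\sqrt{2\log(d/m)}$, we have
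$$-t_i\le z+\frac1m\sum_j(-z-Z_{ij})_+.$$
The last term has mean at most $1$. This gives the constant $1+\sqrt{1-\alpha}$.

*Lower bound in (a).* If $\eta=\alpha$, use Lemma 17. Otherwise fix $\varepsilon>0$ with $\varepsilon<\alpha-\eta$ and $\alpha+3\varepsilon<1$. Put
$$u=\sqrt{\eta+3\varepsilon}\,b,\qquad w=\lceil md^\varepsilon\rceil,\qquad f=d-\lceil d^{1-\eta-2\varepsilon}\rceil.$$
Let $F_i$ be the set of positions of the $f$ smallest entries of $Z_i$. Call row $i$ *typical* if all these entries are below $u$. By (3) and Markov's inequality, all but $o_P(n)$ rows are typical.

For a $w$-set $W$ and $j\in W$, let $N(W,j)$ count the rows with $j_i=j$ and $W-j\subseteq F_i$. Each row is counted for exactly $\binom f{w-1}$ pairs $(W,j)$. By symmetry, $N(W,j)$ is binomial with success probability
$$\pi=\frac{\binom f{w-1}}{w\binom dw}\ge\frac1d\Big(\frac{f-w}{d-w}\Big)^w=\exp\big(-d^{\alpha-\eta-\varepsilon+o(1)}\big).$$
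Since $\log n=d^{\alpha-\eta+o(1)}$, we have $n\pi\ge d^2$ for large $d$. There are at most $d2^d$ pairs, so Chernoff's inequality shows that w.h.p. all $N(W,j)\le2n\pi$.

If $L$ captures at level $u$ a typical row counted in $N(W,j)$, then $j\in\operatorname{Top}_L(W)$ by (5). By Lemma 1(c) and double counting, the number of typical captured rows is at most
$$\frac{2n\pi\,m\binom dw}{\binom f{w-1}}=\frac{2mn}w=o(n).$$
Apply Lemma 2 and let $\varepsilon\downarrow0$.

*Lower bound in (b).* Fix $0<\zeta'<\zeta''<\min(\zeta,1-\alpha)$. Put $u=-\sqrt{\zeta'}\,b$ and $w=\lceil md^{\zeta''}\rceil=o(d)$. Partition the columns into blocks with sizes between $w$ and $2w$.

A *rule* $\rho$ selects an element $\rho(\tau)\in\tau$ from each $(m+1)$-set $\tau$ contained in a block. Since $m\to\infty$, the logarithm of the number of rules is at most
$$d\binom{2w}{m+1}\log(m+1)\le d^{(\zeta''+o(1))m}=o(n).$$

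Let $W_i$ consist of $j_i$ and the columns $k$ in its block with $Z_{ik}<u$. Say that row $i$ *passes* $\rho$ if $\rho(\tau)\ne j_i$ for every $(m+1)$-set $\tau\subseteq W_i$. By Lemma 1(c), each $L$ of rank $m$ has a rule with $\rho(\tau)\notin\operatorname{Top}_L(\tau)$ for all $\tau$. By (5), every row that $L$ captures at level $u$ passes this rule.

Now fix a rule. At most $m$ elements of $W_i$ are never selected from a subset of $W_i$, since any $m+1$ of them would form such a subset. Given $W_i$, the index $j_i$ is uniform on $W_i$ by symmetry. So a row passes with probability at most $\mathbb E\min(1,m/|W_i|)$.

Conditioning on $(j_i,M_i)$ shows that $|W_i|$ stochastically dominates a binomial variable with parameters $w-1$ and $\Phi(u)$. Its mean is $md^{\zeta''-\zeta'+o(1)}$. So the passing probability is $o(1)$, uniformly in the rule.

For fixed $\varepsilon>0$ and large $d$, Hoeffding's inequality shows that more than $2\varepsilon n$ rows pass with probability at most $e^{-2\varepsilon^2n}$. Take a union bound over the $e^{o(n)}$ rules. Then apply Lemma 2 and let $\zeta'\uparrow\min(\zeta,1-\alpha)$. ∎

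**Remark 3.** Every sequence satisfying the opening assumptions of Theorem 19 has a subsequence covered by (a) or (b). Hence, under those assumptions, $\mathcal E_{\rm all}/(\sigma b)$ tends to its large-sample value $1+\sqrt{1-\alpha}$ exactly when $n\ge(d/m)^{(1-o(1))m}$. By Theorem 14 and Remark 2, Stiefel spaces reach the same value at $n=d$.

## 7 Discussion

In the regime (P), the bound $2\sigma\sqrt{2\log d}$ of [11] is asymptotically sharp for Stiefel spaces when $m=d^{o(1)}$ and $n\ge d^{1-o(1)}$. Everywhere else in that regime it can be improved by a constant factor, but the constant always stays above $1$. The limits above give the residual that tropical PCA reports on isotropic Gaussian noise.

The results also give a statistical reason to restrict the class of fitted spaces. For growing rank, arbitrary tropical linear spaces continue to overfit a single Gaussian until the sample is exponentially large in the rank. Realizability is enough to prevent this to first order.

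Some cases remain open. For $m$ of order $\log d$, we know only that the Stiefel constant lies between $1+\sqrt\gamma$ and $\sqrt{2+2\gamma}$. We have not determined the constant for arbitrary spaces of fixed rank $m\ge3$. Our estimates are first order in $\sqrt{\log d}$ and assume $\alpha<1$. They therefore do not cover hyperplanes or decide the fixed-dimension conjectures of [11].
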